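# How Few Pilots Does GSSK Need? A Sharp Trade-off Between Training and Receive Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized space-shift keying (GSSK) system with $n$ transmit antennas is usually given at least $n$ pilots, since fewer cannot identify an unstructured channel. We ask how many pilots are needed to identify the transmitted *symbol*. We assume real i.i.d. Gaussian fading, fixed radiated powers, and receivers that detect one symbol at a time. The $k$ active antennas are uniformly random, with $n^{a_0}\le k\le(1-a_0)n$ for some $a_0>0$, and the number $m$ of receive antennas is at most polynomial in $n$. We find a sharp threshold in closed form. Below it, the probability of correct detection tends to zero for every pilot matrix and every receiver. Above it, this probability tends to one for suitable random pilots. For $k=n^a$ with $0<a<1$ and $m$ proportional to $n$, the minimum training duration is an explicit constant times $k\log n$, and a polynomial-time receiver attains it. For $k\log n\ll m\ll n$, only the product of $m$ and the training duration matters, and the Box-LASSO followed by $O(\log k)$ sorting steps is optimal. The converse rests on a sharp energy bound for exact support recovery that holds for every measurement matrix.

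**Index Terms.** GSSK, massive MIMO, training duration, Box-LASSO, support recovery, strong converse.

## I. Introduction

In GSSK [1], a transmitter conveys information by switching on $k$ of its $n$ antennas. The symbol is a vector $\mathbf s_0\in\{0,1\}^n$ of weight $k$, and the receiver must recover it from noisy linear measurements $\mathbf y=\mathbf A\mathbf s_0+\mathbf w$. A low-complexity choice is the Box-LASSO [2],
$$
\widehat{\mathbf s}\in\arg\min_{\mathbf s\in[0,1]^n}\|\mathbf y-\mathbf A\mathbf s\|^2+\gamma\|\mathbf s\|_1. \tag{1}
$$
The matrix $\mathbf A$ has to be learned from $T_t$ pilots. Three lines of work bear on how large $T_t$ must be.

The first is the sharp analysis of (1). Perfect channel knowledge is treated in [2], [3]. Alrashdi *et al.* [4] include channel estimation and optimize the training duration. Following Hassibi and Hochwald [5], they restrict attention to $T_t\ge n$, and they find the optimum at the boundary $T_t=n$. This suggests looking on the other side of the boundary.

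The second line shortens training by exploiting structure in the channel, such as sparsity in delay or angle [6], [7]. An i.i.d. channel has no such structure.

The third is the information theory of support recovery with a known matrix. Necessary and sufficient conditions for Gaussian matrices appear in [8]–[11], and a sharp capacity-type threshold for approximate recovery appears in [12]. For the identity matrix, exact recovery requires column energy $2(\sqrt{\log n}+\sqrt{\log k})^2$ [13]. The same constant governs the *expected number* of errors for correlated designs [14]. That does not bound the probability of success, because correlated errors could concentrate on a rare event. The corresponding gap in group testing was closed in [15].

### A. Contributions

We determine when a GSSK symbol can be detected correctly, optimizing over all pilot matrices of any length and all symbol-by-symbol receivers. Under the assumptions of Section II-D, the contributions relative to the closest works are as follows.

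- We remove the restriction $T_t\ge n$ of [4] and find the sharp trade-off between pilots and receive antennas (Theorem 1). For sparse symbols, detection can be reliable although almost all of the channel remains unknown.
- We prove that the energy constant of [13], [14] is necessary for exact recovery under *every* matrix, with a stretched-exponential bound on the success probability (Theorem 2). To our knowledge this is new even for a perfectly known channel.
- We give explicit regimes in which a Box-LASSO receiver attains the threshold (Theorem 3). For $k=n^a$, $0<a<1$, and a receive array proportional to $n$, the threshold is always attainable in polynomial time (Theorem 4).

The converse uses the smoothing method of Liu, van Handel and Verdú [16] and Marton's coupling [17]. The receivers use iterative hard thresholding [18], the two-stage strategy of [11], [15], and spatial coupling as in [15], [19].

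### B. Organization

Section II describes the system and the receivers. Section III states the main results, and Section IV derives the optimal training duration. Section V concludes. The theorems are proved in the Appendix.

### C. Notations

Logarithms are natural. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The columns of $\mathbf A$ indexed by $\mathcal J$ form $\mathbf A_{\mathcal J}$. We write $\mathbf 1$ for the all-ones vector, $\bar{\mathbf 1}=\mathbf 1/\sqrt n$, and $\boldsymbol\Pi=\mathbf I-\bar{\mathbf 1}\bar{\mathbf 1}^T$. Entropy, mutual information and relative entropy are $\mathsf H$, $\mathsf I$ and $\mathsf D$. The standard normal tail is $Q$, and "w.h.p." means with probability tending to one.

The set of GSSK symbols is $\mathcal X=\{\mathbf s\in\{0,1\}^n:\mathbf 1^T\mathbf s=k\}$, and $\kappa=k/n$. Two symbols are $\ell$ *swaps* apart if they differ in $2\ell$ entries. The map $\mathrm{Top}_k$ returns the indicator of the $k$ largest entries of a vector, with ties broken arbitrarily.

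## II. Problem Setup

### A. System Model

We use the model of [4] with an arbitrary pilot matrix. The receiver observes
$$
\mathbf R=\sqrt{\frac{P_t}{n}}\,\mathbf H\mathbf S+\mathbf V,\qquad 
\mathbf r=\sqrt{\frac{P_d}{n}}\,\mathbf H\mathbf s_0+\mathbf v. \tag{2}
$$
The channel $\mathbf H\in\mathbb R^{m\times n}$ and the noises $\mathbf V,\mathbf v$ have independent standard normal entries. The symbol $\mathbf s_0$ is independent of them and uniform on $\mathcal X$. Its support is $\mathcal I$.

The pilot matrix $\mathbf S\in\mathbb R^{n\times T_t}$ is chosen in advance, subject only to $\|\mathbf S\|_F^2\le nT_t$. Thus the average radiated pilot power is at most $P_t$. The radiated data power is $\rho=kP_d/n$.

### B. Estimation of the Channel Matrix

For every $T_t\ge1$, the conditional mean $\widehat{\mathbf H}=\mathbb E[\mathbf H\mid\mathbf R]$ has i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ rows, where
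$$
\boldsymbol\Sigma=\mathbf S\Big(\mathbf S^T\mathbf S+\frac n{P_t}\mathbf I\Big)^{-1}\mathbf S^T. \tag{3}
$$
The error $\mathbf H-\widehat{\mathbf H}$ is independent of $\mathbf R$ and has i.i.d. $\mathcal N(\mathbf 0,\mathbf I-\boldsymbol\Sigma)$ rows. Define
$$
d=\min(T_t,n),\quad c=\frac{P_tT_t}{d+P_tT_t},\quad 
\sigma^2=1+\rho(1-\kappa)\Big(1-\frac{cd}n\Big),\quad \beta=\frac{c\rho}{\sigma^2}, \tag{4}
$$
$$
N=\min(m,d),\qquad \alpha=\frac{\beta\max(m,d)}{n},\qquad 
\mathcal E=\frac{\beta md}{nk}=\frac{N\alpha}{k}. \tag{5}
$$
The matrix $\boldsymbol\Sigma$ has rank at most $d$, and concavity of $x/(1+x)$ gives $\operatorname{tr}\boldsymbol\Sigma\le cd$.

Put $\mathbf y=\mathbf r/\sigma$ and $\mathbf A=\sqrt{\rho/(k\sigma^2)}\,\widehat{\mathbf H}$. Then
$$
\mathbf y=\mathbf A\mathbf s_0+\mathbf w,\qquad \mathbf w=\sqrt{\omega(\mathbf s_0)}\,\mathbf z,\qquad 
\omega(\mathbf s)=\frac{1+\frac\rho k\,\mathbf s^T(\mathbf I-\boldsymbol\Sigma)\mathbf s}{\sigma^2}, \tag{6}
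$$
where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $(\mathbf R,\mathbf s_0)$. Moreover, $\operatorname{rank}\mathbf A\le N$ and $\mathbb E\|\mathbf A\|_F^2\le n\mathcal E$. So $N$ counts the usable dimensions, $\alpha$ measures the signal-to-noise ratio (SNR) per dimension, and $\mathcal E$ is the usable energy per active antenna.

### C. Data Detection

A *receiver* is any, possibly randomized, function of $(\mathbf S,\mathbf R,\mathbf r)$ with values in $\mathcal X$. The *nearest-neighbor receiver* minimizes $\|\mathbf y-\mathbf A\mathbf s\|$ over $\mathcal X$.

The *Box-LASSO receiver* first computes any
$$
\widehat{\mathbf s}\in\arg\min_{\mathbf s\in[0,1]^n}\frac1{2\mathcal E}\|\mathbf y-\mathbf A\mathbf s\|^2+\theta\|\mathbf s\|_1 \tag{7}
$$
and sets $\mathbf s=\mathrm{Top}_k(\widehat{\mathbf s})$. Up to this point it is the decoder of [4], with their regularizer equal to $2\theta cmd/n^2$. It then applies the sorting step
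$$
\mathbf s\leftarrow\mathrm{Top}_k\big(\mathbf s+\mathcal E^{-1}\mathbf A^T(\mathbf y-\mathbf A\mathbf s)\big) \tag{8}
$$
$\lfloor\log_2k\rfloor+1$ times.

### D. Technical Assumptions

All limits are taken as $n\to\infty$. The following assumptions hold throughout.

**Assumption 1.** For a fixed $a_0>0$, we have $n^{a_0}\le k\le(1-a_0)n$ and $m\le n^{1/a_0}$.

**Assumption 2.** The powers $P_t$ and $\rho$ stay in a fixed compact subset of $(0,\infty)$.

Consequently, $c$ and $\beta$ are bounded away from zero and infinity. No relation between $T_t$ and $n$ is assumed.

### E. Figures of Merit

Let $P_c$ be the probability that the receiver outputs exactly $\mathbf s_0$. Let $P_c^\star$ be its supremum over pilot matrices and receivers. The requirement $P_c\to1$ is stronger than a vanishing element error rate.

## III. Main Results

### A. Performance Characterization

Define
$$
L=\log\binom nk,\qquad \mathcal E_\star=2\big(\sqrt{\log n}+\sqrt{\log k}\big)^2,\qquad 
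\Lambda=\min\left\{\frac{N\log(1+\alpha)}{2L},\ \frac{\mathcal E}{\mathcal E_\star}\right\}. \tag{9}
$$

**Theorem 1.** Under Assumptions 1 and 2:

(a) If $\limsup\Lambda<1$, then $P_c^\star\to0$.

(b) If $\liminf\Lambda>1$, then $P_c\to1$ for the nearest-neighbor receiver and any pilot matrix satisfying
$$
\mathbf S\mathbf S^T=nT_t\left(\frac1{\sqrt d}\,\bar{\mathbf 1}\bar{\mathbf 1}^T+\frac{1-d^{-1/2}}{d-1}\,\mathbf U\mathbf U^T\right). \tag{10}
$$
Here $\mathbf U$ is a uniformly random orthonormal $(d-1)$-frame in $\mathbf 1^\perp$, and $P_c$ is averaged over $\mathbf U$.

*Proof.* See Appendices C–E.

**Remark 1 (Pilots versus antennas).** For a given $\beta$, the margin $\Lambda$ is symmetric in $m$ and $d$. Its first term compares the capacity of the learned part of the channel with the entropy of a symbol. Its second term decides whether the weakest active antenna stands out from the strongest silent one.

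Since the pilots are arbitrary, the columns of $\mathbf A$ may be strongly correlated. Part (a) therefore needs a converse that holds for every matrix.

**Theorem 2.** Fix $\varepsilon\in(0,1)$, let $n^{a_0}\le k\le(1-a_0)n$, and let $n\ge n_0(\varepsilon,a_0)$. Let $\mathbf B$ be any real matrix with $n$ columns that satisfies
$$
\|\mathbf B\|_F^2\le(1-\varepsilon)\,n\,\mathcal E_\star, \tag{11}
$$
or that satisfies, for some positive integer $N\ge\operatorname{rank}\mathbf B$,
$$
N\log\Big(1+\frac{\kappa\|\mathbf B\|_F^2}{N}\Big)\le(1-\varepsilon)\,2L. \tag{12}
$$
Let $\mathbf s_0$ be uniform on $\mathcal X$ and let $\mathbf z$ be independent standard normal noise. Then every decoder recovers $\mathbf s_0$ from $\mathbf B\mathbf s_0+\mathbf z$ with probability at most $2\exp(-k^{\varepsilon/20})$.

*Proof.* See Appendix B.

**Remark 2 (Correlation does not save energy).** Orthogonal columns of energy $(1+\varepsilon)\mathcal E_\star$ allow exact recovery by sorting. By (11), no design improves on this constant, however many rows it has.

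### B. Low-Complexity Receivers

For $Z\sim\mathcal N(0,1)$, let
$$
\tau_{\rm box}(\kappa)=\min_{x\in\mathbb R}\big\{(1-\kappa)\,\mathbb E(Z-x)_+^2+\kappa\,\mathbb E(Z+x)_+^2\big\}\le\tfrac12 .
$$
For $\kappa\le1/2$, this is the Gaussian measurement rate for binary basis pursuit [20], [21].

**Theorem 3.** Let $\liminf\Lambda>1$ and use the pilots (10). The Box-LASSO receiver (7)–(8) has $P_c\to1$ in each of the following cases.

(a) $k=o(n)$, and $\theta\in(0,1)$ is a constant with
$$
\limsup\ 2L\left(\frac1m+\frac1d+\frac{n}{\beta md}\right)<\theta^2. \tag{13}
$$

(b) $\kappa\to\kappa_0\in(0,1)$, $\liminf T_t/n>\tau_{\rm box}(\kappa_0)$, and $0\le\theta\to0$.

*Proof.* See Appendix F.

**Theorem 4.** Let $k=n^{a+o(1)}$ with $a\in(0,1)$, let $m/n\to\eta\in(0,\infty)$, and let $T_t=O(k\log n)$. If $\liminf\Lambda>1$, there are pilots and a polynomial-time receiver with $P_c\to1$.

*Proof.* See Appendix G.

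## IV. Training Duration Optimization

### A. Sparse Symbols

Let $T_t^\star$ be the least $T_t$ with $P_c^\star\ge1/2$. Any other fixed level in $(0,1)$ gives the same asymptotics. Fix $P_t$ and $\rho$, and put
$$
\beta_0=\frac{P_t}{1+P_t}\cdot\frac{\rho}{1+\rho}.
$$

**Corollary 1 (Optimal training duration).**

(a) If $k=n^{a+o(1)}$ with $a\in(0,1)$ and $m/n\to\eta\in(0,\infty)$, then
$$
T_t^\star\sim 2k\log n\cdot\max\left\{\frac{1-a}{\log(1+\beta_0\eta)},\ \frac{(1+\sqrt a)^2}{\beta_0\eta}\right\}. \tag{14}
$$
This is attained in polynomial time. The Box-LASSO receiver attains it if $\beta_0\eta\le2\sqrt a/(1-\sqrt a)$.

(b) If $k\log n=o(m)$ and $m=o(n)$, then
$$
m\,T_t^\star\sim\frac{2nk}{\beta_0}\big(\sqrt{\log n}+\sqrt{\log k}\big)^2, \tag{15}
$$
and the Box-LASSO receiver attains this.

Here "attains" means that $P_c\to1$ with $\lceil(1+\varepsilon)T_t^\star\rceil$ pilots, for every fixed $\varepsilon>0$.

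*Proof.* Let $T_0$ be the claimed value of $T_t^\star$. In both cases $T_0=o(n)$ and $\kappa\to0$, so $\beta\to\beta_0$ whenever $T_t=O(T_0)$. In (a), $N=T_t$, $\alpha\to\beta_0\eta$ and $L\sim(1-a)k\log n$. In (b), $\alpha\to0$ and $2L\le k\mathcal E_\star$, so the second term of (9) determines $\Lambda$. In both cases $\Lambda\sim T_t/T_0$, and Theorem 1 applies.

At $T_t=T_0$, the quantity in (13) tends to $(1+\beta_0\eta)(1-\sqrt a)/(1+\sqrt a)$ in (a). It is at most $1+o(1)$ in (b). Since $L=o(m)$, multiplying $T_t$ by $1+\varepsilon$ divides these bounds by $1+\varepsilon$. Theorems 3(a) and 4 give the remaining claims. ∎

For example, take $P_t=\rho=10$, $\eta=1.5$ and $k=n^{1/4}$. Then about $3.63\,n^{1/4}\log n$ pilots are asymptotically necessary, and they suffice for the Box-LASSO receiver. In particular, the coherence interval may be far shorter than $n$. This does not contradict [4, Corollary 1], which optimizes over $T_t\ge n$ only.

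### B. A Fixed Fraction of Active Antennas

**Corollary 2.** Fix $P_t$ and $P_d$, and let $\kappa\to\kappa_0\in(0,1)$ and $T_t/n\to\tau_t\in(0,\infty)$. The least $m$ with $P_c^\star\ge1/2$ satisfies
$$
m^\star\sim8n\log n\cdot\frac{1+\kappa_0(1-\kappa_0)P_d(1-q)}{P_d\,q},\qquad 
q=\frac{P_t\tau_t}{1+P_t\max(1,\tau_t)}. \tag{16}
$$
The Box-LASSO receiver attains this if $\tau_t>\tau_{\rm box}(\kappa_0)$, and in particular if $\tau_t>1/2$.

*Proof.* We have $cd/n\to q$ and $\mathcal E_\star\sim8\log n$. Hence $\mathcal E/\mathcal E_\star$ is asymptotic to $m$ divided by the claimed value. For $m$ of order $n\log n$, the first term of (9) diverges. Apply Theorems 1 and 3(b). ∎

**Remark 3 (Equal-energy orthogonal pilots are suboptimal).** Suppose $T_t\ge n$ and $\mathbf S\mathbf S^T=T_t\mathbf I$. Then $\omega$ in (6) is constant and tends to
$$
\frac{1+\kappa_0P_d(1-q)}{1+\kappa_0(1-\kappa_0)P_d(1-q)}>1.
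$$
By Theorem 2 applied to $\mathbf A/\sqrt\omega$, these pilots need more receive antennas than (16) by at least this factor. The reason is that all symbols share the component $\kappa\mathbf 1$. The design (10) learns the channel in that direction almost perfectly with a vanishing share of the energy.

## V. Conclusion and Future Work

We found the sharp condition under which a GSSK symbol can be detected after a training phase of any length. For sparse symbols and a large receive array, the necessary training is of order $k\log n$ rather than $n$, even though the channel has no structure.

The results are first-order asymptotics for real channels and symbol-by-symbol detection. Joint detection of a whole coherence block can use the data to learn the channel, so the converse does not cover it. We have not shown that the conditions of Theorem 3 are necessary, or that the steps (8) can be omitted. These questions, and the case of bounded $k$, are left for future work.

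## Appendix: Proofs

We repeatedly use $a_0k\le k\log(n/k)\le L\le k\log(en/k)=O(L)$ and $L\le k\log n$.

### A. Technical Tools

**Reverse hypercontractivity [22].** For measurable $f\ge0$, independent standard normal vectors $\mathbf z,\mathbf z'$, and $t\in(0,1)$,
$$
\mathbb E_{\mathbf z}\log\mathbb E_{\mathbf z'}f(\sqrt{1-t}\,\mathbf z+\sqrt t\,\mathbf z')\ge\frac1t\log\mathbb E f(\mathbf z)^t. \tag{17}
$$

**Convex concentration [23].** Under a product measure on $\{0,1\}^n$, a convex 1-Lipschitz function deviates from its median by $x$ or more with probability at most $4e^{-x^2/4}$.

**Random projections [24].** For fixed nonzero $\mathbf x\perp\mathbf 1$, put $Y=\frac{n-1}{d-1}\|\mathbf U^T\mathbf x\|^2/\|\mathbf x\|^2$. Then
$$
\mathbb P[Y\le t]\le(te^{1-t})^{(d-1)/2}\qquad(0<t<1), \tag{18}
$$
and the same bound holds for $\mathbb P[Y\ge t]$ when $t>1$. Both bounds hold for $\chi_m^2/m$ with exponent $m/2$.

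**Gaussian matrices [25].** Let $\boldsymbol\Gamma\in\mathbb R^{p'\times p}$ be standard normal, with $p\le p'$. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $\sqrt p+x$ of $\sqrt{p'}$. Let $\mathcal T$ be a set of unit vectors in $\mathbb R^{p'}$ with Gaussian width $w(\mathcal T)=\mathbb E\sup_{\mathbf e\in\mathcal T}\mathbf z^T\mathbf e$. With probability at least $1-e^{-x^2/2}$,
$$
\inf_{\mathbf e\in\mathcal T}\|\boldsymbol\Gamma^T\mathbf e\|\ge\sqrt{p-1}-w(\mathcal T)-x. \tag{19}
$$

### B. The Converse for Arbitrary Matrices (Proof of Theorem 2)

The plan is to show that even a small success probability forces a small conditional entropy at slightly higher SNR. Each of (11) and (12) makes that entropy large.

Put $\lambda=k^{\varepsilon/20}$ and $t=\varepsilon/2$. Suppose some decoder succeeds with probability above $2e^{-\lambda}$. Let $\mathcal G\subseteq\mathcal X$ be the set of symbols whose conditional success probability is at least $e^{-\lambda}$. Then $|\mathcal G|\ge e^{-\lambda}|\mathcal X|$.

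Let $\mathbf u$ be uniform on $\mathcal G$, and let $\mu$ be the i.i.d. Bernoulli$(\kappa)$ law. Since $\mu$ is constant on $\mathcal X$ and $\mu(\mathcal X)\ge1/(n+1)$,
$$
\mathsf D(\mathbf u\,\|\,\mu)\le\lambda+\log(n+1)\le2\lambda. \tag{20}
$$

*Step 1: the conditional entropy is small.* Let $\phi_{\mathbf s}(\mathbf y)$ be the probability that the decoder outputs $\mathbf s$ on input $\mathbf y$. Put $g_{\mathbf s}(\mathbf y)=\mathbb E\phi_{\mathbf s}(\mathbf y+\sqrt t\,\mathbf z')$ and $\widetilde{\mathbf z}=\sqrt{1-t}\,\mathbf z$.

For $\mathbf s\in\mathcal G$, apply (17) to $f(\mathbf z)=\phi_{\mathbf s}(\mathbf B\mathbf s+\mathbf z)$. Since $f^t\ge f$, we get $\mathbb E\log g_{\mathbf s}(\mathbf B\mathbf s+\widetilde{\mathbf z})\ge-\lambda/t$. Also $\sum_{\mathbf s}g_{\mathbf s}\le1$, so the cross-entropy bound gives
$$
\mathsf H(\mathbf u\mid\mathbf B\mathbf u+\widetilde{\mathbf z})\le-\mathbb E\log g_{\mathbf u}(\mathbf B\mathbf u+\widetilde{\mathbf z})\le\lambda/t. \tag{21}
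$$

*Step 2: contradiction under (12).* Let $p_j=\mathbb P[u_j=1\mid u_1,\dots,u_{j-1}]$. Couple $\mathbf u$ with $\mathbf x\sim\mu$ one coordinate at a time, so that $x_j\ne u_j$ with conditional probability $|p_j-\kappa|$.

The binary relative entropy satisfies $\mathsf D(p\|\kappa)\ge(p-\kappa)^2/(2(p+\kappa))$, and $\sum_j\mathbb E(p_j+\kappa)=2k$. The Cauchy–Schwarz inequality, the chain rule and (20) give $\mathbb E\|\mathbf x-\mathbf u\|_1\le\sqrt{8k\lambda}$. Therefore
$$
\mathsf H(\mathbf x-\mathbf u)\le\log(n+1)+\sqrt{8k\lambda}\,\log(2n)=o(L).
$$
Given $\mathbf x-\mathbf u$, the observation $\mathbf B\mathbf x+\widetilde{\mathbf z}$ determines $\mathbf B\mathbf u+\widetilde{\mathbf z}$. So (21) yields
$$
\mathsf H(\mathbf x\mid\mathbf B\mathbf x+\widetilde{\mathbf z})\le\mathsf H(\mathbf x-\mathbf u)+\lambda/t=o(L).
$$
On the other hand, $\mathsf H(\mathbf x)\ge L$. The Gaussian capacity bound and Jensen's inequality give
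$$
\mathsf I(\mathbf x;\mathbf B\mathbf x+\widetilde{\mathbf z})\le\frac N2\log\Big(1+\frac{\kappa\|\mathbf B\|_F^2}{(1-t)N}\Big)\le\frac{1-\varepsilon}{1-t}L\le\Big(1-\frac\varepsilon2\Big)L.
$$
The conditional entropy is thus at least $\varepsilon L/2$, a contradiction.

*Step 3: under (11), find a window on which $\mathbf u$ is nearly i.i.d.* Put $\vartheta=\sqrt{1-\varepsilon/4}$. By Markov's inequality, at least $\varepsilon n/4$ columns satisfy $\|\mathbf b_j\|^2/(1-t)\le\vartheta^2\mathcal E_\star$. Split their indices into $\lceil\lambda^2\rceil$ windows of nearly equal size.

Relative entropy with respect to a product measure is superadditive. By (20), some window $\mathcal W$ has
$$
|\mathcal W|\ge\frac{\varepsilon n}{5\lambda^2},\qquad \mathsf D(\mathbf u_{\mathcal W}\,\|\,\mu_{\mathcal W})\le\frac2\lambda.
$$
Put $\mathbf y'=\mathbf B_{\mathcal W}\mathbf u_{\mathcal W}+\widetilde{\mathbf z}$. By (20), $\mathsf I(\mathbf u_{\mathcal W};\mathbf u_{\mathcal W^c})\le2\lambda$. Conditioning on $\mathbf y'$ does not increase this information, because $\mathbf y'$ depends on $\mathbf u$ only through $\mathbf u_{\mathcal W}$. Together with (21), this gives
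$$
\mathsf H(\mathbf u_{\mathcal W}\mid\mathbf y')\le\mathsf H(\mathbf u_{\mathcal W}\mid\mathbf y',\mathbf u_{\mathcal W^c})+2\lambda\le\lambda/t+2\lambda. \tag{22}
$$

*Step 4: the window has large conditional entropy.* Let $\pi$ be the law of $\mathbf u_{\mathcal W}$. Call $\mathbf x\in\{0,1\}^{\mathcal W}$ *light* if $\pi(\mathbf x)<\mu_{\mathcal W}(\mathbf x)/2$. By Pinsker's inequality, the light points have $\mu_{\mathcal W}$-measure $\delta\le2\lambda^{-1/2}$.

Draw the coordinates other than $j$ from $\mu_{\mathcal W\setminus j}$. Let $f_j$ be the probability that neither of the two completions is light. Counting light completions with $x_j=0$ and with $x_j=1$ separately,
$$
\sum_{j\in\mathcal W}(1-f_j)\le\frac{\delta|\mathcal W|}{1-\kappa}+\frac{\mathbb E_{\mu_{\mathcal W}}[\|\mathbf x\|_1;\ \mathbf x\text{ light}]}{\kappa}
\le\Big(\frac\delta{a_0}+\sqrt{2\delta}\Big)|\mathcal W|.
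$$
The last step uses Cauchy–Schwarz and $\kappa|\mathcal W|\ge1$. Hence $\sum_jf_j\ge|\mathcal W|/2$.

Consider deciding $u_j$ from $(\mathbf y',\mathbf u_{\mathcal W\setminus j})$. The Bayes error is the integral of the smaller of the two joint densities. Where neither completion is light, these densities are at least half of their values under the prior $\mu_{\mathcal W}$. So the Bayes error is at least $f_jh_j/2$, where
$$
h_j=\inf_{x\in\mathbb R}\Big\{(1-\kappa)Q(x)+\kappa\,Q\Big(\frac{\|\mathbf b_j\|}{\sqrt{1-t}}-x\Big)\Big\}.
$$
The two arguments of $Q$ sum to at most $\vartheta(\sqrt{2\log n}+\sqrt{2\log k})$. Consequently,
$$
nh_j\ge\min\big\{(n-k)\,Q(\vartheta\sqrt{2\log n}),\ k\,Q(\vartheta\sqrt{2\log k})\big\}\ge k^{\varepsilon/4-o(1)}=\lambda^{5-o(1)}.
$$
The conditional entropy of a bit is at least its Bayes error. By the chain rule,
$$
\mathsf H(\mathbf u_{\mathcal W}\mid\mathbf y')\ge\sum_{j\in\mathcal W}\mathsf H(u_j\mid\mathbf y',\mathbf u_{\mathcal W\setminus j})\ge\frac{|\mathcal W|}{4n}\lambda^{5-o(1)}\ge\lambda^{3-o(1)}.
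$$
This contradicts (22). All error terms depend only on $\varepsilon$ and $a_0$. ∎

### C. Proof of Theorem 1(a)

*The noise level.* The function $f(\mathbf s)=\|(\mathbf I-\boldsymbol\Sigma)^{1/2}\mathbf s\|$ is convex and 1-Lipschitz. Apply convex concentration under $\mu$ with $x=\log n$, and condition on $\mathcal X$ at the cost of a factor $n+1$. This gives $f(\mathbf s_0)=(\mathbb E_\mu f^2)^{1/2}+O(\log n)$ w.h.p.

Since $\mathbb E_\mu f^2\le k$ and $\log n=o(\sqrt k)$, uniformly over pilot matrices,
$$
\omega(\mathbf s_0)=\frac{1+\rho(1-\kappa)\big(1-\frac1n\operatorname{tr}\boldsymbol\Sigma\big)+\rho\kappa\big(1-\bar{\mathbf 1}^T\boldsymbol\Sigma\bar{\mathbf 1}\big)}{\sigma^2}+o_P(1)\ \ge\ 1-o_P(1). \tag{23}
$$

*The matrix.* Choose $\varepsilon>0$ with $\Lambda\le1-4\varepsilon$ for large $n$, and put $\mathbf B=\mathbf A/\sqrt{1-\varepsilon}$. If $md\le n$, then $\mathcal E\le\beta/k$, and (11) holds w.h.p. by Markov's inequality.

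If $md>n$, note that $\|\widehat{\mathbf H}\|_F^2$ has mean at most $cmd$ and variance at most $2cmd$. Hence $\|\mathbf A\|_F^2\le(1+\varepsilon)n\mathcal E$ w.h.p. Since $(1-4\varepsilon)(1+\varepsilon)\le(1-\varepsilon)^2$, the matrix $\mathbf B$ then satisfies (11) or (12).

*The reduction.* Fix a value of $\mathbf R$ for which (11) or (12) holds. Let $P_c(\mathbf R)$ be the conditional success probability of a given receiver. The variance in (6) depends on the symbol, so we let a decoder guess it.

Given $\mathbf B\mathbf s_0+\mathbf z$, draw $\omega'$ uniformly from the grid of mesh $1/(mn)$ in $[1-\varepsilon,2+\rho]$. Multiply the observation by $\sqrt{1-\varepsilon}$, add white Gaussian noise of variance $\omega'-1+\varepsilon$, and run the receiver with the result as $\mathbf y$.

By (23), $\omega(\mathbf s_0)\in[1-\varepsilon,1+\rho]$ w.h.p. In that case $|\omega'-\omega(\mathbf s_0)|\le1/(mn)$ with probability at least $1/(Cmn)$, for a constant $C$. For such a guess, the simulated observation is within $O(1/n)$ of (6) in total variation. Theorem 2 gives
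$$
\frac{P_c(\mathbf R)-o(1)}{Cmn}\le2\exp(-k^{\varepsilon/20}).
$$
By Assumption 1, $P_c(\mathbf R)\to0$, uniformly over pilots and receivers. ∎

### D. Analysis Near the Transmitted Symbol

In Appendices D–F, assume $\liminf\Lambda>1$ and use the pilots (10). Since $\log(1+\alpha)=O(\log n)$, the first term of (9) forces $N\ge n^{a_0/2}$ for large $n$. By (3),
$$
\boldsymbol\Sigma=c_0\bar{\mathbf 1}\bar{\mathbf 1}^T+c_1\mathbf U\mathbf U^T,\qquad 
\widehat{\mathbf H}=\sqrt{c_0}\,\mathbf g_0\bar{\mathbf 1}^T+\sqrt{c_1}\,\mathbf G\mathbf U^T. \tag{24}
$$
Here $c_0\to1$, $c_1/c\to1$, and $[\mathbf g_0,\mathbf G]$ is an $m\times d$ standard normal matrix independent of $\mathbf U$. By (23), $\omega(\mathbf s_0)\to1$ in probability.

Put $\mathbf K=\frac n{cd}\boldsymbol\Sigma$, so that the rows of $\mathbf A$ have covariance $\frac{\mathcal E}m\mathbf K$ given $\mathbf U$. Call a sequence $1\le\ell_n\le n$ *small* if $\ell_n\log(en/\ell_n)=o(N)$. If $L=O(N)$, every $\ell_n=o(k)$ is small.

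**Lemma 1.** For every small sequence $\ell_n$, the following hold w.h.p.

1. $\|\mathcal E^{-1}\mathbf A_{\mathcal J}^T\mathbf A_{\mathcal J}-\mathbf I\|=o(1)$ uniformly over $|\mathcal J|\le4\ell_n$. If $k=o(N)$, the same holds for $\mathcal J=\mathcal I$.
2. Every symbol $\mathbf s$ between $1$ and $\ell_n$ swaps from $\mathbf s_0$ has $\|\mathbf y-\mathbf A\mathbf s\|>\|\mathbf y-\mathbf A\mathbf s_0\|$.
3. Step (8) maps every symbol at $\ell\le\ell_n$ swaps from $\mathbf s_0$ to one at most $\ell/2$ swaps from $\mathbf s_0$.

*Proof.* For a fixed unit vector $\mathbf x$ with $o(N)$ nonzero entries, $\|\mathbf A\mathbf x\|^2/\mathcal E$ is an independent $\chi_m^2/m$ variable times
$$
\mathbf x^T\mathbf K\mathbf x=\frac{c_0}{cd}(\mathbf 1^T\mathbf x)^2+\frac{c_1n}{cd}\|\mathbf U^T\boldsymbol\Pi\mathbf x\|^2.
$$
The first term is $o(1)$, and $\|\boldsymbol\Pi\mathbf x\|\to1$. By (18), a fixed deviation of $\|\mathbf A\mathbf x\|^2/\mathcal E$ from $1$ has probability $e^{-\Omega(N)}$. As in [26], take a $1/4$-net of the unit sphere on each support. The nets have $e^{o(N)}$ points in total, so a union bound proves part 1.

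Put $\boldsymbol\xi=\mathbf A^T\mathbf w/\mathcal E$. Given $(\mathbf S,\mathbf A,\mathbf s_0)$, its entries are centered Gaussians, w.h.p. of variance at most $(1+o(1))/\mathcal E$. Apply a union bound on $\mathcal I$ and on $\mathcal I^c$ separately. For some fixed $\varepsilon>0$, w.h.p.,
$$
\xi_j-\xi_i\le(1+o(1))\sqrt{\mathcal E_\star/\mathcal E}\le1-\varepsilon\qquad\text{for all }i\in\mathcal I,\ j\notin\mathcal I. \tag{25}
$$
Let $\mathbf e=\mathbf s-\mathbf s_0$ have $\ell\le\ell_n$ swaps. Part 2 follows from
$$
\|\mathbf y-\mathbf A\mathbf s\|^2-\|\mathbf w\|^2=\|\mathbf A\mathbf e\|^2-2\mathcal E\,\boldsymbol\xi^T\mathbf e\ge2\ell\mathcal E(\varepsilon-o(1)).
$$

The vector sorted in (8) is $\mathbf s_0+\boldsymbol\xi+\mathbf h$, with $\mathbf h=(\mathbf I-\mathcal E^{-1}\mathbf A^T\mathbf A)\mathbf e$. Suppose the output has $\ell'$ swaps. Pair each missed index $i$ with a falsely selected index $j$. By (25), each pair has $h_j-h_i\ge\varepsilon$. In particular, $\ell=0$ implies $\ell'=0$.

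For $\ell\ge1$, let $\mathcal J$ consist of $\min(\ell,\ell')$ of these pairs. Part 1, applied to $\mathcal J\cup\operatorname{supp}\mathbf e$, gives
$$
\tfrac12\varepsilon^2\min(\ell,\ell')\le\|\mathbf h_{\mathcal J}\|^2\le o(1)\,\ell.
$$
Hence $\ell'\le\ell/2$. ∎

### E. Proof of Theorem 1(b)

Call $\mathbf e=\mathbf s-\mathbf s_0\ne\mathbf 0$, with $\mathbf s\in\mathcal X$, *bad* if $\|\mathbf w-\mathbf A\mathbf e\|\le\|\mathbf w\|$. Note that $\mathbf e\perp\mathbf 1$. By Lemma 1, it suffices to exclude bad vectors with more than $\ell_n$ swaps, for some small $\ell_n$. Passing to subsequences, we may assume that $L/N$ and $\alpha$ converge in $[0,\infty]$.

*Case 1: $L/N\to0$.* The sequence $\ell_n=k$ is small, so nothing remains to be excluded.

*Case 2: $\alpha\to\infty$.* Here $m/n\to\infty$ and $N=d$. Take $\ell_n=k/\log^2\alpha$. It is small, because $L=O(N\log\alpha)$ and
$$
\ell_n\log(en/\ell_n)=O\big(L\log\log\alpha/\log^2\alpha\big).
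$$
W.h.p., the projection of $\mathbf w$ on the range of $\mathbf A$ has squared norm at most $2N$. So every bad $\mathbf e$ has $\|\mathbf A\mathbf e\|^2\le8N$. The singular value bound for $\mathbf G$ gives $\|\mathbf A\mathbf e\|^2\ge\frac{\alpha n}{2k}\|\mathbf U^T\mathbf e\|^2$ for all $\mathbf e$, w.h.p.

A bad vector with more than $\ell_n$ swaps therefore has $Y\le9\log^2\alpha/\alpha$, in the notation of (18). For a fixed $\mathbf e$, this has probability at most $\exp(-(1-o(1))\frac N2\log\alpha)$. There are at most $e^L$ vectors, and the union bound tends to zero by (9).

*Case 3: $\alpha$ is bounded and $L/N$ is bounded below.* From $N\alpha=k\mathcal E\ge2k\log n$ we get $k=O(N/\log n)$. Hence $L=o(n)$, and so $N=o(n)$. Also $\alpha\ge2L/N$, so $\max(m,d)$ is of order $n$.

Let $N'=\min(m,d-1)$, and take a thin singular value decomposition $\mathbf G=\mathbf O_1\mathbf D\mathbf O_2^T$. The frame $\mathbf U\mathbf O_2$ is uniform in $\mathbf 1^\perp$ and independent of $\mathbf G$. We can write it as $\boldsymbol\Pi\boldsymbol\Gamma(\boldsymbol\Gamma^T\boldsymbol\Pi\boldsymbol\Gamma)^{-1/2}$, with $\boldsymbol\Gamma\in\mathbb R^{n\times N'}$ standard normal. The singular value bounds give, for all $\mathbf e\perp\mathbf 1$,
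$$
\mathbf A\mathbf e=\mathbf O_1(\mathbf I+o_P(1))\,\mathbf X\mathbf e,\qquad \mathbf X=\sqrt{\alpha/k}\;\boldsymbol\Gamma^T,
$$
with the error measured in spectral norm.

The vector $\mathbf z'=\mathbf O_1^T\mathbf z$ is standard normal and independent of $\mathbf X$. A bad $\mathbf e$ has $\|\mathbf O_1^T(\mathbf w-\mathbf A\mathbf e)\|\le\|\mathbf O_1^T\mathbf w\|$, and in particular $\|\mathbf A\mathbf e\|=O_P(\sqrt N)$. So for each fixed $\delta>0$, w.h.p. all bad vectors satisfy
$$
\|\mathbf z'-\mathbf X\mathbf e\|^2\le(1+\delta)N'. \tag{26}
$$

Write $\mathbf e=\mathbf 1_{\mathcal F}-\mathbf 1_{\mathcal M}$, where $\mathcal M\subseteq\mathcal I$ and $\mathcal F\subseteq\mathcal I^c$ both have size $\ell$. Put $v=\alpha\ell/k$ and $\mathbf x_{\mathcal M}=\mathbf z'+\mathbf X\mathbf 1_{\mathcal M}\sim\mathcal N(\mathbf 0,(1+v)\mathbf I)$. Since $2^k=e^{o(N)}$, w.h.p. $\|\mathbf x_{\mathcal M}\|^2\ge(1-\delta)(1+v)N'$ for every $\mathcal M$.

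The vector $\mathbf X\mathbf 1_{\mathcal F}\sim\mathcal N(\mathbf 0,v\mathbf I)$ is independent of $\mathbf x_{\mathcal M}$. Given such an $\mathbf x_{\mathcal M}$, Markov's inequality bounds the probability of (26) by
$$
e^{(1+\delta)N'/2}\,\mathbb E\,e^{-\|\mathbf x_{\mathcal M}-\mathbf X\mathbf 1_{\mathcal F}\|^2/2}
\le e^{\delta N'}(1+v)^{-N'/2}\le e^{\delta N'}(1+\alpha)^{-N'\ell/(2k)}.
$$
The number of pairs $(\mathcal M,\mathcal F)$ of size $\ell$ is at most $2^k(en/\ell)^\ell\le(2e)^ke^{\ell L/k}$. By (9), $\frac{N'}2\log(1+\alpha)\ge(1+\varepsilon)L$ for some fixed $\varepsilon>0$.

For fixed $b>0$, the union bound over $\ell\ge bk$ is therefore at most $\exp(o(N)+\delta N-b\varepsilon L)$. This tends to zero if $\delta$ is small enough. As $b$ is arbitrary, there is a sequence $\ell_n=o(k)$ such that w.h.p. no bad vector has more than $\ell_n$ swaps. It is small because $L=O(N)$. ∎

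### F. Error Analysis of the Box-LASSO (Proof of Theorem 3)

In both cases $L=O(N)$. By Lemma 1, it suffices to show that $\mathrm{Top}_k(\widehat{\mathbf s})$ is $o_P(k)$ swaps from $\mathbf s_0$. This holds if $\|\widehat{\mathbf s}-x\mathbf s_0\|^2=o_P(k)$ for a constant $x>0$, since each swap contributes at least $x^2/2$ to that squared norm.

*Case (a): the residual correlations.* Condition on $\mathbf s_0$, and put $\varsigma^2=k/m+k/d+1/\mathcal E$. By (13), there is a constant $\theta'\in(0,\theta)$ with $\limsup2\varsigma^2\log(n/k)<\theta'^2$. In particular, $\varsigma\to0$ and $k=o(N)$.

The residual at the point $(1-\theta)\mathbf s_0$ is $\mathbf x=\theta\mathbf A\mathbf s_0+\mathbf w$. Given $\mathbf U$, its entries are i.i.d. Gaussian with variance $\mathcal E\nu$, where
$$
\nu=\frac{\theta^2\,\mathbf s_0^T\mathbf K\mathbf s_0}{m}+\frac{\omega(\mathbf s_0)}{\mathcal E}.
$$
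Thus $\chi=\|\mathbf x\|^2/(m\mathcal E\nu)$ is a $\chi_m^2/m$ variable independent of $\mathbf U$. Given $(\mathbf U,\mathbf x)$, the vector $\mathbf g=\mathbf A^T\mathbf x/\mathcal E$ is Gaussian, with mean $\theta\chi\mathbf K\mathbf s_0$ and covariance at most $\chi\nu\mathbf K$.

Let $b=\|\mathbf U^T\mathbf s_0\|^2/\|\boldsymbol\Pi\mathbf s_0\|^2$. By rotation invariance,
$$
\mathbf K\mathbf s_0=\frac{c_0k}{cd}\mathbf 1+\frac{c_1n}{cd}\Big(b\,\boldsymbol\Pi\mathbf s_0+\sqrt{b(1-b)}\,\|\boldsymbol\Pi\mathbf s_0\|\,\mathbf o\Big).
$$
Here $\mathbf o$ is uniform on the unit sphere of $\{\mathbf 1,\mathbf s_0\}^\perp$ and independent of $(b,\chi)$. It satisfies $\mathbb Ee^{to_j}\le e^{t^2/(2(n-2))}$.

By (18), there is an event $\mathcal A$ of probability tending to one on which $\chi$, $bn/d$, $\omega(\mathbf s_0)$ and $\max_jK_{jj}$ are all $1+o(1)$. On this event,
$$
\mathbf g=\theta\mathbf s_0+\mathbf h+\boldsymbol\zeta,\qquad\|\mathbf h\|_\infty=o(1),
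$$
where $\boldsymbol\zeta$ is the sum of the centered Gaussian part and the multiple of $\mathbf o$. Their variance proxies are at most $k/m+1/\mathcal E$ and $k/d$, respectively, up to factors $1+o(1)$. Integrating first over the Gaussian part and then over $\mathbf o$,
$$
\mathbb E[e^{t\zeta_j};\mathcal A]\le\exp\big((1+o(1))t^2\varsigma^2/2\big)\qquad\text{for all }t\in\mathbb R.
$$
The resulting tail bound gives $\mathbb E[(\zeta_j-\theta')_+;\mathcal A]=O(\varsigma^2k/n)$ and $\mathbb E[|\zeta_j|;\mathcal A]=O(\varsigma)$. Hence
$$
\sum_{j\notin\mathcal I}(\zeta_j-\theta')_++\sum_{i\in\mathcal I}|\zeta_i|=o_P(k). \tag{27}
$$

*Case (a): the error.* Put $\boldsymbol\Delta=\widehat{\mathbf s}-(1-\theta)\mathbf s_0$. Optimality in (7) gives $\|\mathbf A\boldsymbol\Delta\|^2/(2\mathcal E)\le(\mathbf g-\theta\mathbf 1)^T\boldsymbol\Delta$. The box ensures that $|\Delta_j|\le1$ for all $j$, and that $\Delta_j\ge0$ off $\mathcal I$. By (27),
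$$
\frac{\|\mathbf A\boldsymbol\Delta\|^2}{2\mathcal E}+\frac{\theta-\theta'}2\|\boldsymbol\Delta_{\mathcal I^c}\|_1=o_P(k).
$$
So for some integer sequence $\ell_n=o(k)$, w.h.p. $\boldsymbol\Delta_{\mathcal I^c}$ is a convex combination of binary vectors of weight at most $\ell_n$. Part 1 of Lemma 1 gives $\|\mathbf A_{\mathcal I^c}\boldsymbol\Delta_{\mathcal I^c}\|^2\le2\mathcal E\ell_n$. Hence $\|\mathbf A_{\mathcal I}\boldsymbol\Delta_{\mathcal I}\|^2=o_P(\mathcal Ek)$. Applying part 1 to $\mathcal I$ now gives $\|\boldsymbol\Delta\|^2=o_P(k)$.

*Case (b).* Here $\mathcal E\ge\mathcal E_\star$ forces $m/n\to\infty$. The error $\widehat{\mathbf s}-\mathbf s_0$ lies in the cone $\mathcal C$ of vectors that are nonpositive on $\mathcal I$ and nonnegative elsewhere. Let $x$ attain $\tau_{\rm box}(\kappa_0)$. Let $\mathcal T$ be the set of unit vectors in $\mathcal C$ with $|\bar{\mathbf 1}^T\mathbf e|\le\delta$. Writing $\mathbf z^T\mathbf e=(\mathbf z-x\mathbf 1)^T\mathbf e+x\mathbf 1^T\mathbf e$ shows that
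$$
w(\mathcal T)\le\big(\sqrt{\tau_{\rm box}(\kappa_0)}+|x|\delta+o(1)\big)\sqrt n.
$$

Represent $\mathbf U$ as $\boldsymbol\Pi\boldsymbol\Gamma(\boldsymbol\Gamma^T\boldsymbol\Pi\boldsymbol\Gamma)^{-1/2}$, with $\boldsymbol\Gamma\in\mathbb R^{n\times(d-1)}$ standard normal. W.h.p. $\|\boldsymbol\Gamma\|\le3\sqrt n$, and then
$$
\|\mathbf U^T\mathbf e\|\ge\frac{\|\boldsymbol\Gamma^T\mathbf e\|}{3\sqrt n}-\delta\qquad(\mathbf e\in\mathcal T).
$$
For small fixed $\delta$, (19) bounds the right side below by a positive constant. So $|\bar{\mathbf 1}^T\mathbf e|^2+\|\mathbf U^T\mathbf e\|^2$ is bounded below on all unit vectors of $\mathcal C$. By (24) and $m/d\to\infty$, w.h.p. $\|\mathbf A\mathbf e\|^2\ge c'\mathcal E\|\mathbf e\|^2$ on $\mathcal C$, for a constant $c'>0$.

For $\mathbf e=\widehat{\mathbf s}-\mathbf s_0$, optimality gives $\|\mathbf A\mathbf e\|^2\le2\mathbf w^T\mathbf A\mathbf e+2\mathcal E\theta k$. The projection of $\mathbf w$ on the range of $\mathbf A$ has norm $O_P(\sqrt n)$. Therefore $\|\mathbf e\|^2=O_P(n/\mathcal E+\theta k)=o_P(k)$. ∎

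### G. Coupled Pilots (Proof of Theorem 4)

Here $N=T_t=o(n)$ and $L=O(N)$. The SNR $\alpha$ is bounded away from zero and infinity, and $\omega\le(1+\rho)/\sigma^2=1+o(1)$.

*Pilots.* Fix integers $2\le W\le B$. Split the antennas into $B$ groups and the pilot slots into $B+W-1$ groups, each as evenly as possible. For an antenna in group $b$, draw its entries of $\mathbf S$ in slot groups $b,\dots,b+W-1$ independently from $\mathcal N(0,B/W)$. Set all other entries to zero.

W.h.p. the energy constraint holds; otherwise use $\mathbf S=\mathbf 0$. The singular value bounds, applied to each antenna group, give $\|\mathbf S\|^2\le(1+o_P(1))n$.

*Reduction.* Put $\mathbf X=\sqrt{\alpha/k}\,\mathbf S^T$. By (3), $\mathbf A=\mathbf F\mathbf X$, where
$$
\mathbf F=\sqrt{\frac{\rho}{\sigma^2\alpha}}\;\mathbf G\Big(\mathbf S^T\mathbf S+\frac n{P_t}\mathbf I\Big)^{-1/2},\qquad 
\mathbf G=\mathbf R\Big(\mathbf I+\frac{P_t}n\mathbf S^T\mathbf S\Big)^{-1/2}.
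$$
The matrix $\mathbf G$ is standard normal, so the least singular value of $\mathbf F$ is at least $1-o_P(1)$. Applying its pseudoinverse to $\mathbf y$ gives $\mathbf y'=\mathbf X\mathbf s_0+\mathbf w'$. Given $(\mathbf S,\mathbf G,\mathbf s_0)$, the noise $\mathbf w'$ is Gaussian with covariance at most $(1+o_P(1))\mathbf I$.

Define
$$
\mathcal E'=\frac{B\,\mathcal E}{B+W-1},\qquad \lambda_i=\frac1{1+\alpha i/W},\qquad J=\frac{\mathcal E'}W\sum_{i=1}^W\lambda_i.
$$
The average of the $\lambda_i$ is within $1/W$ of $\log(1+\alpha)/\alpha$. By (5) and (9), we can choose $W$ and then $B$ so that
$$
\liminf\frac{\mathcal E'}{\mathcal E_\star}>1,\qquad\liminf\frac{J}{2\log(n/k)}>1.
$$

For a fixed unit vector $\mathbf x$, the quantity $\|\mathbf X\mathbf x\|^2$ has mean $(1+o(1))\mathcal E'$. It is a weighted sum of a fixed number of chi-squared variables, each with $\Theta(N)$ degrees of freedom. So the proof of Lemma 1 applies to $(\mathbf X,\mathbf y',\mathcal E')$. It remains to find a starting point with $o_P(k)$ errors.

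*Successive detection.* Process the antenna groups in order. For an antenna $j$ in group $b$, let $\mathbf x_{ji}$ be the part of column $j$ of $\mathbf X$ in slot group $b+i-1$. Its squared norm is $(1+o_P(1))\mathcal E'/W$, uniformly in $j$ and $i$. Let $\mathbf y_i$ be the same part of $\mathbf y'$ after subtracting the contribution of the antennas declared active in earlier groups. Declare $j$ active if
$$
g_j=\frac1J\sum_{i=1}^W\lambda_i\,\mathbf x_{ji}^T\mathbf y_i>\theta.
$$
The constants $0<\varepsilon<\theta$ are chosen with $\theta+\varepsilon<1$ and $(\theta-\varepsilon)^2J\ge2(1+\varepsilon)\log(n/k)$.

First form $g_j$ with the true symbols of the earlier groups. At most $i$ antenna groups then contribute to $\mathbf y_i$, each with $(1+o_P(1))k/B$ active antennas. Given $\mathbf s_0$ and column $j$, the other antennas contribute independent Gaussian entries of variance at most $(1+o_P(1))\alpha i/W$.

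Integrate first over the noise and then over this interference. On a common event of probability tending to one, each $g_j-(1+o(1))s_{0,j}$ has sub-Gaussian variance proxy
$$
\frac{1+o(1)}{J^2}\cdot\frac{\mathcal E'}W\sum_{i=1}^W\lambda_i^2\Big(1+\frac{\alpha i}W\Big)=\frac{1+o(1)}J.
$$
The expected number of silent antennas with $g_j>\theta-\varepsilon$ is thus at most $n(k/n)^{1+\varepsilon-o(1)}=o(k)$. Since $J\to\infty$, only $o_P(k)$ active antennas have $g_j\le\theta+\varepsilon$.

Now let $\mathbf e$ be the error in the earlier decisions, with $\|\mathbf e\|^2=o_P(k)$ by induction. By part 1 of Lemma 1, the resulting change in $(g_j)$ has norm $O(\|\mathbf e\|)$ on every index set of small size. Hence only $O(\|\mathbf e\|^2)$ statistics move by more than $\varepsilon$, and group $b$ also has $o_P(k)$ errors.

After the $B$ groups, adjust the estimate to weight $k$, which at most doubles the number of errors. Then run (8) with $(\mathbf X,\mathbf y',\mathcal E')$. By Lemma 1, the output is $\mathbf s_0$ w.h.p. ∎
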